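# When Are Quantile Smoothing Splines Consistent for Every Response Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile smoothing splines minimize $\sum\rho_\tau(y_i-g(x_i))+\lambda\|g''\|_p$ for some $1\le p\le\infty$. We ask whether they are consistent, for independent and identically distributed data, when nothing is assumed about the conditional distribution of the response. The answer depends on $p$. For $p=1$ the spline is consistent for every distribution whose design has no singular continuous component if and only if $n\lambda_n\to\infty$ and $\lambda_n/n\to0$. No smoothness, moment or uniqueness condition is needed. For $1<p\le\infty$ no deterministic sequence $\lambda_n$ has this property, even among models with uniform design and Gaussian errors: a pole of the quantile function at one end of the design can spoil the fit at the other end. The restriction on the design cannot be dropped for $p=1$. Both failures require a nonintegrable response, since for bounded designs and integrable responses every $p$ is consistent in the same range of $\lambda_n$. The result for $p=1$ rests on a deterministic theorem that bounds the fit at a point by sign counts in a window around it, whatever the data outside the window.

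*Some Key Words:* Universal Consistency, Quantiles, Smoothing Splines, Total Variation, Heavy Tails, Singular Designs.

## 1. INTRODUCTION

Koenker and Ng (1992) proposed estimating a conditional quantile function by minimizing

$$R[g]=\sum_{i=1}^n\rho_\tau(y_i-g(x_i))+\lambda\|g''\|_p,\qquad \rho_\tau(u)=u(\tau-1\{u<0\}),\tag{1.1}$$

and developed the cases $p=1$ and $p=\infty$. Koenker, Ng and Portnoy (1994) interpreted the $L_1$ penalty as the total variation of $g'$ and showed that a linear spline then solves the problem. Rates of convergence were obtained by Shen (1998), local asymptotics by Portnoy (1997), and risk bounds allowing heavy-tailed errors by Madrid Padilla and Chatterjee (2022). These results impose smoothness or bounded variation on the quantile function.

Stone (1977) showed that nearest neighbor methods need no such assumption, and for quantiles they need no moments either. There are counterparts for some penalized methods. Kohler and Krzyżak (2001) prove universal consistency of truncated least squares smoothing splines when $EY^2<\infty$. Christmann, Van Messem and Steinwart (2009) treat kernel quantile regression without moment conditions on the response. Their penalty is a squared Hilbert norm, which bounds the fit however large the responses are. No such bound is available for (1.1). Both of its terms are homogeneous of degree one, so multiplying the responses by $10^{100}$ multiplies the fit by $10^{100}$.

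This raises a question that, as far as we know, has not been asked: for which $p$ is the quantile smoothing spline consistent whatever the conditional distribution of the response? Such a distribution may have arbitrarily large quantiles on a dense set of small measure. The issue is whether their effect on the fit stays local.

For a penalty on the *first* derivative, local control is available from the taut string analysis of Dümbgen and Kovac (2009) and from the min-max formulas of Chatterjee (2026) and Ghoshal and Chatterjee (2026). We borrow from the last two papers the idea of examining the optimality conditions on an interval where the fit exceeds a given level. As Ghoshal and Chatterjee observe, the ordering properties of the first order problem are lost at second order. Our substitute for them is the concavity of the fit between convex kinks.

### 1.1. The Main Result

Fix $\tau\in(0,1)$, and put $\tau_0=\min(\tau,1-\tau)$ and $1/p+1/q=1$. We minimize (1.1) over continuous $g:\mathbf R\to\mathbf R$ with $g''\in L_p$. For $p=1$ we allow $g''$ to be a finite signed measure, and $\|g''\|_1$ is its total variation. Thus we study the variational problem itself, and not its restriction to parabolic splines with knots at the data. Minimizers exist by weak compactness but need not be unique. Our results hold for every choice of minimizer $\hat g$.

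Let $(X_i,Y_i)$ be independent copies of $(X,Y)$. Write $\mu$ for the law of $X$, and $F(\cdot|x)$ for the conditional distribution function of $Y$. The $\tau$th quantiles at $x$ form the interval

$$Q(x)=[g^-(x),g^+(x)]=\{t:F(t-|x)\le\tau\le F(t|x)\}.$$

**Definition.** The spline with penalty parameters $\lambda_n>0$ is *consistent* for the distribution of $(X,Y)$ if

$$D_n=\frac1n\sum_{i=1}^n\min\{1,\operatorname{dist}(\hat g(X_i),Q(X_i))\}\to0\quad\text{in probability.}$$

The relevant range of penalties will be

$$n\lambda_n\to\infty,\qquad\lambda_n/n\to0.\tag{1.2}$$

**Theorem 1.1.** Let $\lambda_n>0$ be a deterministic sequence.

(i) For $p=1$, the spline is consistent for every distribution such that $\mu$ has no singular continuous component if and only if (1.2) holds.

(ii) For $1<p\le\infty$, whatever the sequence, it is inconsistent for some model $Y=g_0(X)+Z$ in which $X$ is uniform on an open interval, $g_0$ is infinitely differentiable on that interval, and $Z$ is Gaussian and independent of $X$.

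(iii) For $p=1$, whatever the sequence, it is inconsistent for some distribution with $X$ bounded.

(iv) For each $1\le p\le\infty$, it is consistent for every distribution with $X$ bounded and $E|Y|<\infty$ if and only if (1.2) holds.

Sufficiency in (i) and (iv) is proved in Theorems 2.1 and 2.2. Theorem 2.3 handles all sequences that violate (1.2). For the remaining sequences, (ii) and (iii) are Theorems 3.1 and 3.2. Part (iv) is proved by a familiar truncation argument, and we include it to show where the difficulty in the other parts lies.

### 1.2. The Dual Spline

The following optimality conditions are standard. Compare Mammen and van de Geer (1997) for least squares.

**Lemma 1.1.** If $\hat g$ minimizes (1.1), there are $u_i\in[\tau-1,\tau]$, with $u_i=\tau$ when $y_i>\hat g(x_i)$ and $u_i=\tau-1$ when $y_i<\hat g(x_i)$, such that the linear spline

$$w(t)=\sum u_i(t-x_i)_+$$

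vanishes outside $[\min x_i,\max x_i]$ and satisfies

$$\|w\|_q\le\lambda,\qquad\int w\hat g''=\lambda\|\hat g''\|_p.\tag{1.3}$$

Moreover $\sum u_ig(x_i)=\int wg''$ for every admissible $g$.

*Proof.* On the space of vectors $v=(g(x_i))$ define the seminorm $N(v)=\inf\{\|g''\|_p:g(x_i)=v_i\text{ for all }i\}$. The fitted vector $\hat v$ minimizes $\sum\rho_\tau(y_i-v_i)+\lambda N(v)$, and $N(\hat v)=\|\hat g''\|_p$. The sum rule for subdifferentials gives $u_i\in\partial\rho_\tau(y_i-\hat v_i)$ with $\sum u_ig(x_i)\le\lambda\|g''\|_p$ for all $g$, and with equality at $\hat g$. Taking $g$ linear gives $\sum u_i=\sum u_ix_i=0$, so $w$ has the stated support. Taylor's formula gives $\sum u_ig(x_i)=\int wg''$, and (1.3) follows by duality. □

Write $U(J)=\sum_{x_i\in J}u_i$. Then $w'(t+)=U((-\infty,t])$, and

$$w(t+h)-2w(t)+w(t-h)=\sum u_i(h-|x_i-t|)_+=\int_0^hU([t-s,t+s])\,ds.\tag{1.4}$$

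For $p=1$, (1.3) says that $|w|\le\lambda$ and that

$$\hat g\text{ is concave on open intervals where }w<\lambda,\text{ and convex on open intervals where }w>-\lambda.\tag{1.5}$$

In particular (1.4) is then at most $4\lambda$ in absolute value. For $p>1$, the case of equality in Hölder's inequality gives instead

$$\hat g''=\|\hat g''\|_p\,\operatorname{sgn}(w)\,|w/\lambda|^{q-1}\quad\text{a.e. on }\{w\ne0\}.\tag{1.6}$$

Condition (1.5) is local. Condition (1.6) contains the global factor $\|\hat g''\|_p$, and this is the source of the difference between (i) and (ii).

### 1.3. Locality of the $L_1$ Penalty

Given levels $a<b$ and an interval $J$ of length $|J|$, which may or may not contain its endpoints, put

$$A(J)=\sum_{x_i\in J}(\tau-1\{y_i\le a\}),\qquad B(J)=\sum_{x_i\in J}(1\{y_i<b\}-\tau).$$

These counts tend to be positive when the local $\tau$th quantile lies between $a$ and $b$.

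**Theorem 1.2.** Let $p=1$, $0<\kappa\le K$ and $\Gamma>0$. Put $r=\sqrt{\lambda/\kappa}$ and $W=[x_0-11r,x_0+11r]$. Suppose that for every interval $J\subset W$,

$$\kappa|J|-\Gamma\le A(J)\le K|J|+\Gamma,\qquad\kappa|J|-\Gamma\le B(J)\le K|J|+\Gamma.\tag{1.7}$$

If $\theta=(4\Gamma/\kappa)\sqrt{K/\lambda}\le1$, then every minimizer satisfies

$$a-\theta(b-a)\le\hat g(x_0)\le b+\theta(b-a).$$

*Proof.* Replacing $(y_i,\tau,a,b)$ by $(-y_i,1-\tau,-b,-a)$ exchanges $A$ and $B$, so it suffices to prove the upper bound. Put $s=\frac12\sqrt{\lambda/K}\le r/2$. From $\theta\le1$ and $\kappa\le K$ we have

$$\Gamma\le\kappa r/4,\qquad\Gamma^2/(2\kappa)\le\lambda/32,\qquad2\Gamma s\le\lambda/4.$$

The sign conditions on the $u_i$, together with (1.7), give for intervals $J\subset W$:

$$\hat g\ge b\text{ on }J\ \Longrightarrow\ U(J)\le-B(J)\le\Gamma-\kappa|J|,\tag{1.8}$$

$$\hat g\le a\text{ on }J\ \Longrightarrow\ U(J)\ge A(J)\ge\kappa|J|-\Gamma,\tag{1.9}$$

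$$\hat g>a\text{ on }J\ \Longrightarrow\ U(J)\le A(J)\le K|J|+\Gamma.\tag{1.10}$$

*Step 1: excursions are short.* Suppose $\hat g\ge b$ on a closed subinterval of $W$ of length $2h=5r$. At its midpoint, by (1.8), the expression (1.4) is at most $\Gamma h-\kappa h^2\le-45\lambda/8$. This contradicts $|w|\le\lambda$. By (1.9), $\hat g\le a$ on such an interval is also impossible.

*Step 2: a high excursion falls steeply.* Suppose that $\hat g(x_0)>b+\theta(b-a)$, and let $(\alpha,\beta)$ be the component of $\{\hat g>b\}$ containing $x_0$. By Step 1, $\alpha>x_0-5r$ and $\beta<x_0+5r$. Let $t_0$ be the largest maximizer of $\hat g$ on $[\alpha,\beta]$, and put $H=\hat g(t_0)-b>\theta(b-a)$.

The function $\hat g$ is not convex in any neighborhood of $t_0$, so $w(t_0)=-\lambda$ by (1.5). As this is a minimum of $w$, we have $w'(t_0-)\le0$. For $t_0\le t\le\beta$, (1.8) now gives

$$w'(t+)=w'(t_0-)+U([t_0,t])\le\Gamma-\kappa(t-t_0).$$

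Hence $-\lambda\le w(t)\le-\lambda+\Gamma(t-t_0)-\kappa(t-t_0)^2/2$. It follows that

$$\beta-t_0\le2\Gamma/\kappa,\qquad w\le-\lambda+\lambda/32\ \text{ on }[t_0,\beta],\qquad w'(\beta+)\le\Gamma.$$

*Step 3: the fit reaches level $a$ before it can turn.* Let $t_1\in(\beta,\infty]$ be the first point after $t_0$ at which $w=\lambda$. By (1.5), $\hat g$ is concave between $t_0$ and $t_1$. It therefore decreases between $\beta$ and $t_1$, and satisfies there

$$\hat g(t)\le b-\frac{H(t-\beta)}{\beta-t_0}\le b-\frac{\kappa H}{2\Gamma}(t-\beta)=b-\frac H\theta\cdot\frac{t-\beta}s.$$

Let $\gamma$ be the first point after $\beta$ at which either $\hat g=a$ or $w=\lambda$. Since $H/\theta>b-a$, we have $\gamma\le\beta+s$. On $(\beta,\gamma)$, (1.10) gives $w'(t+)\le2\Gamma+K(t-\beta)$. Thus

$$w(\gamma)\le-\lambda+\lambda/32+2\Gamma s+Ks^2/2\le-\lambda+\lambda/32+\lambda/4+\lambda/8<0.$$

So $\gamma<t_1$ and $\hat g(\gamma)=a$.

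*Step 4: it cannot turn below level $a$.* We have $\hat g\le a$ from $\gamma$ to $t_1$, and $[\gamma,\gamma+5r]\subset W$. By Step 1, $t_1<\gamma+5r$. Since $w$ has a maximum at $t_1$, $w'(t_1+)\le0$. For $\gamma\le t<t_1$, (1.9) gives

$$w'(t+)=w'(t_1+)-U((t,t_1])\le\Gamma-\kappa(t_1-t).$$

Integrating, $\lambda=w(t_1)\le w(\gamma)+\Gamma^2/(2\kappa)<\lambda/32$, a contradiction. □

The hypothesis involves no observation outside $W$, and the observations inside $W$ enter only through their position relative to $a$ and $b$. Since the penalty ignores linear functions, these two levels may be replaced by any two parallel lines.

For example, take $x_i=i/n$, $\kappa=\tau_0n$, $K=n$ and $\Gamma=1$, with $n\lambda\ge16/\tau_0^2$ and $W\subset[1/n,1]$. If the observations within $11\sqrt{\lambda/(\tau_0n)}$ of $x_0$ lie on a line, then $\hat g(x_0)$ lies exactly on that line, whatever the other observations are.

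The order $\sqrt{\lambda/n}$ of the window cannot be reduced. Take $\tau=1/2$ and $x_i=i/n$. Let all responses equal $c$, except for $m$ consecutive smaller ones with at least $m$ observations on each side. Put $u_i=-1/2$ at these $m$ points, $u_i=1/4$ at the $m$ neighbors on each side, and $u_i=0$ elsewhere. Then $|w|\le3m^2/(8n)$, and convexity of $\rho_\tau$ gives $R[g]-R[c]\ge(\lambda-\|w\|_\infty)\|g''\|_1$. So for $m\le\sqrt{n\lambda}$ the constant $c$ is a solution, and the data outside the block overrule the data inside it.

## 2. ASYMPTOTICS

### 2.1. The $L_1$ Penalty without Moments

We prove more than Theorem 1.1(i) requires. The convergence is pointwise, and it is uniform over a range of penalties, so $\lambda$ may be chosen from that range by any data-driven rule. Write $\mu_{ac}$ and $\mu_d$ for the absolutely continuous and discrete parts of $\mu$.

**Theorem 2.1.** Let $p=1$, and let the distribution of $(X,Y)$ be arbitrary. Suppose $0<\underline\lambda_n\le\bar\lambda_n$, with $n\underline\lambda_n\to\infty$ and $\bar\lambda_n/n\to0$. Then for $(\mu_{ac}+\mu_d)$-almost every $x_0$,

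$$\sup\ \operatorname{dist}(\hat g(x_0),Q(x_0))\to0\quad\text{in probability},$$

where the supremum is over all $\lambda\in[\underline\lambda_n,\bar\lambda_n]$ and all minimizers. The convergence is almost sure if $n\underline\lambda_n/(\log n)^2\to\infty$. If $\mu=\mu_{ac}+\mu_d$, then $D_n\to0$ in probability for any choice of $\lambda$ in this range.

*Proof.* We begin with a concentration bound. Let $W$ be an interval with $\mu(W)\le\pi$, let $S$ be a Borel set, and put $N(J)=\#\{i:X_i\in J,\ Y_i\in S\}$. For $0<\varepsilon\le1$,

$$P\Big(\sup_{J\subset W}|N(J)-EN(J)|>\varepsilon n\pi\Big)\le4\exp(-\varepsilon^2n\pi/12).\tag{2.1}$$

Indeed, by Bernstein's inequality, $|N(W)-EN(W)|\le\varepsilon n\pi/2$ except with probability $2\exp(-\varepsilon^2n\pi/10)$. In that case $N(W)\le3n\pi/2$. Given $N(W)=m$, the counted points are independent and identically distributed. The Dvoretzky–Kiefer–Wolfowitz inequality $P(\sup|G_m-G|>t)\le2e^{-2mt^2}$ for an empirical distribution function $G_m$ (Massart, 1990), used with $t=\varepsilon n\pi/(4m)$, then gives (2.1).

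*The absolutely continuous part.* Let $f$ be the density of $\mu_{ac}$. Consider the countably many measures $\mu(J)$, $P(X\in J,Y\le c)$ and $P(X\in J,Y<c)$, with $c$ rational. Their absolutely continuous parts have densities $f(x)$, $f(x)F(c|x)$ and $f(x)F(c-|x)$. By Lebesgue's differentiation theorem, at Lebesgue-almost every $x_0$ each of these measures $\nu$, with corresponding density $\varphi$, satisfies

$$\sup_{J\subset[x_0-R,\,x_0+R]}\big|\nu(J)-\varphi(x_0)|J|\big|=o(R)\qquad(R\to0).\tag{2.2}$$

Fix such a point with $f_0=f(x_0)>0$. These points carry $\mu_{ac}$.

Take rationals $a<g^-(x_0)$ and $b>g^+(x_0)$, and set

$$k=f_0\min\{\tau-F(a|x_0),\ F(b-|x_0)-\tau\}>0,\qquad\kappa=nk,\qquad K=nf_0.$$

As $\lambda$ varies over its range, the radius $11r$ of Theorem 1.2 varies over an interval $[R_n,\bar R_n]$. Here $\bar R_n\to0$ and $nR_n=11\sqrt{n\underline\lambda_n/k}\to\infty$.

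Apply (2.1) to the windows centered at $x_0$ with radii $R=2^jR_n\le2\bar R_n$, $j\ge0$. Use the three sets $S=\mathbf R$, $(-\infty,a]$ and $(-\infty,b)$, and take $\pi=3f_0R$, which is valid for large $n$ by (2.2). The total probability of failure is at most

$$12\sum_{j\ge0}\exp(-\varepsilon^2f_02^jnR_n/4).$$

This tends to zero, and it is summable in $n$ under the stronger condition on $\underline\lambda_n$.

Every window of radius $11r$ lies in one of these windows of radius at most $22r$. So, off the failure event, $A(J)$ and $B(J)$ are within $132\varepsilon f_0nr$ of their means for all $J\subset W$. By (2.2), these means lie between $\kappa|J|-o(nr)$ and $K|J|+o(nr)$, uniformly in $\lambda$. For large $n$, therefore, (1.7) holds for all $\lambda$ in the range with $\Gamma=133\varepsilon f_0nr$. This gives

$$\theta=532\,\varepsilon\,(f_0/k)^{3/2}.$$

Apply Theorem 1.2, let $\varepsilon\downarrow0$, and then let $a\uparrow g^-(x_0)$ and $b\downarrow g^+(x_0)$.

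*Atoms.* Suppose $\mu\{x_0\}>0$. For $b>g^+(x_0)$ put $k=\mu\{x_0\}(F(b-|x_0)-\tau)>0$, and choose $h>0$ with $P(0<|X-x_0|<h)<k/4$. Almost surely, for large $n$, we have $B(\{x_0\})\ge3nk/4$, and at most $nk/4$ observations satisfy $0<|X_i-x_0|<h$. If $\hat g(x_0)\ge b$, then (1.4) at $t=x_0$ is at most $-nkh/2$. For large $n$ this is less than $-4\bar\lambda_n$, which is impossible. The lower bound is symmetric.

*Design points.* Condition on $(X_i,Y_i)=(x_0,y)$. The other observations remain independent and identically distributed, and the fixed observation changes $A(J)$ and $B(J)$ by at most $1=o(nr)$. Both arguments above therefore apply, with probability bounds that do not depend on $i$. If $\mu=\mu_{ac}+\mu_d$, dominated convergence gives $ED_n\to0$. □

### 2.2. Integrable Responses

A first moment removes the distinction between the penalties, and also the restriction on the type of design. The argument is of the kind used by Kohler and Krzyżak (2001).

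**Theorem 2.2.** If $X$ is bounded, $E|Y|<\infty$ and (1.2) holds, then the spline is consistent for every $1\le p\le\infty$.

*Proof.* Rescaling $X$ multiplies $\lambda_n$ by a constant, so assume $X\in[0,1]$. Put $L(x,t)=E[\rho_\tau(Y-t)|X=x]$. Its minimum $L_*(x)$ over $t$ is attained exactly on $Q(x)$.

Fix $\varepsilon>0$. Since $g^-\in L_1(\mu)$, there is a smooth, compactly supported $g_*$ with $E\rho_\tau(Y-g_*(X))\le EL_*(X)+\varepsilon$. Choose $M$ so that $E(|Y|-M)_+<\varepsilon$ and $P(Q(X)\not\subset[1-M,M-1])<\varepsilon$. Let $T$ denote truncation to $[-M,M]$.

Comparison with $g=0$ gives $\lambda_n\|\hat g''\|_p\le\sum|Y_i|$. So, with probability tending to one, the variation of $\hat g'$ on $[0,1]$ is at most $V_n=Cn/\lambda_n=o(n^2)$. Let $k_n=\lceil(V_n/\varepsilon)^{1/2}\rceil=o(n)$. Cut $[0,1]$ into at most $2k_n+1$ intervals of length at most $1/k_n$, in the interior of each of which $\hat g'$ varies by at most $V_n/k_n$. On each of them $\hat g$ is within $\varepsilon$ of a linear function.

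Truncate these linear functions and round them to multiples of $\varepsilon$. This shows that $T\hat g$ is within $2\varepsilon$ of a step function with $O(k_n)$ steps and with values in a fixed finite set. Given the design, such step functions produce $e^{o(n)}$ vectors of values at the $X_i$. Hoeffding's inequality, applied conditionally on the design, and a union bound give

$$\frac1n\sum E[\rho_\tau(TY-t)|X=X_i]\Big|_{t=T\hat g(X_i)}\le\frac1n\sum\rho_\tau(TY_i-T\hat g(X_i))+4\varepsilon+o_p(1).$$

Now $\rho_\tau(Ty-Tt)\le\rho_\tau(y-t)$, $R[\hat g]\le R[g_*]$ and $\lambda_n\|g_*''\|_p=o(n)$. Also, removing the truncation of $Y$ on the left costs at most $\varepsilon+o_p(1)$. Hence

$$\frac1n\sum\{L(X_i,T\hat g(X_i))-L_*(X_i)\}\le6\varepsilon+o_p(1).$$

For $0<\eta\le1$, convexity shows that

$$\psi(x)=\inf\{L(x,t)-L_*(x):\operatorname{dist}(t,Q(x))\ge\eta\}>0.$$

If $Q(x)\subset[1-M,M-1]$ and $t$ is at distance at least $\eta$ from $Q(x)$, then so is $Tt$. For any $\delta>0$, the fraction of design points with error at least $\eta$ is therefore at most

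$$P(\psi(X)<\delta)+\varepsilon+6\varepsilon/\delta+o_p(1).$$

Let $\varepsilon\to0$ and then $\delta\to0$. □

### 2.3. The Range of the Penalty

In the rest of the paper, $Z$ is Gaussian with unit variance and $\tau$th quantile zero, and is independent of $X$.

**Theorem 2.3.** Let $1\le p\le\infty$, and suppose (1.2) fails. Then the spline is inconsistent for a model $Y=g_0(X)+Z$ with $X$ uniform on an interval $(0,\ell)$ and $g_0$ a polynomial.

*Proof.* Suppose first that $\lambda_n\ge cn$ along a subsequence, with $c>0$. Take $\ell<\min(c,1)$ and $g_0(x)=x^2$. Since $|w|\le n\ell$ and $w$ is supported in $[0,\ell]$, we have $\|w\|_q<\lambda_n$. By (1.3), $\hat g$ is linear. A line cannot approach $x^2$ at points of three fixed, separated subintervals, so the spline is inconsistent.

Suppose instead that $n\lambda_n\le C$ along a subsequence. Take $g_0=0$ and $\ell\ge1$, and put $h=\ell/n$. Call $X_i$ *isolated* if no other design point lies within distance $h$ of it. This has probability at least $(1-2/n)^{n-1}\to e^{-2}$.

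If an isolated point is not interpolated, then $|u_i|\ge\tau_0$, so $w$ has slope at least $\tau_0/2$ in absolute value on one side of it. The integral of $|w|$ over $(X_i-h/2,X_i+h/2)$ is then at least $\tau_0h^2/32$. These intervals are disjoint, and $\|w\|_1\le\ell\lambda_n$. So at most $32Cn/(\tau_0\ell)$ isolated points fail to be interpolated. Along the subsequence,

$$\liminf ED_n\ge e^{-2}P(|Z|>1)-32C/(\tau_0\ell),$$

and this is positive for large $\ell$. □

## 3. COUNTEREXAMPLES

### 3.1. The $L_p$ Penalty for $p>1$

If the quantile function has a sufficiently strong pole, the fit must bend sharply near it, and $\|\hat g''\|_p$ becomes enormous. By (1.6), this in effect removes the penalty everywhere else.

**Theorem 3.1.** Let $1<p\le\infty$ and $\bar\lambda_n=o(n)$, and put $\ell_n=(\max\{\bar\lambda_n,1\}/n)^{1/4}$. Let $g_0$ be continuous on $(0,1]$, with

$$\inf_{0<x\le\ell_n}g_0(x)\ge n^{4q+4}\quad\text{for all large }n.\tag{3.1}$$

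Let $X$ be uniform on $(0,1)$ and $Y=g_0(X)+Z$. There is a $c>0$, depending only on $\tau$, for which the following holds with probability tending to one. For every $\lambda\in(0,\bar\lambda_n]$ and every minimizer, at least $cn$ design points in $[1/2,1]$ satisfy $|\hat g(X_i)-g_0(X_i)|>1$.

*Proof.* Call a design point in $[1/2,1]$ *bad* if its error exceeds one, and put $c=P(Z>1)^9/20$. With probability tending to one:

(a) the design points are at least $n^{-3}$ apart, and $\min Z_i\ge-n$;

(b) each of $[1/2,5/8]$ and $[7/8,1]$ contains at least $n/10$ design points;

(c) $[\ell_n/4,3\ell_n/4]$ contains at least $n\ell_n/4$ design points;

(d) $[1/2,1]$ contains at least $cn$ disjoint blocks of nine consecutive design points, all having $Z_i>1$.

Work on this event with $n$ large, and write $M=\|\hat g''\|_p$. The constants below do not depend on $n$, $\lambda$ or $\hat g$.

*Case 1: $M\le n^{4q+3}$.* If all points in one of the intervals in (b) are bad, we are done. Otherwise $\hat g$ is bounded by a constant at two points at least $1/4$ apart. The variation of $\hat g'$ on $[0,1]$ is at most $M$, so $|\hat g|\le C(1+M)$ on $[0,1]$. By (3.1) and (a), every observation with $X_i\le\ell_n$ lies above the fit, and so has $u_i=\tau$.

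Let $\phi\ge0$ be smooth and supported in $[0,1]$, with $\phi\ge1$ on $[1/4,3/4]$. By (c) and Lemma 1.1,

$$\tau n\ell_n/4\le\sum u_i\phi(X_i/\ell_n)\le\lambda\ell_n^{-2+1/p}\|\phi''\|_p\le Cn\ell_n^2.$$

This is false for large $n$, because $\ell_n\to0$.

*Case 2: $M>n^{4q+3}$.* We show that each block in (d) contains a bad point. If one does not, all nine of its observations lie above the fit. The slopes of $w$ on its eight gaps then increase in steps of $\tau$, so at most one of them is smaller than $\tau/2$ in absolute value. Hence on some four consecutive gaps $w$ is strictly monotone, with $|w'|\ge\tau/2$.

Since $w$ has at most one zero on these four gaps, there are consecutive points $x<x'<x''$ among their endpoints with no zero of $w$ in $(x,x'')$. By (a), $|w|\ge\tau n^{-3}/6$ on the middle third of $[x,x']$.

Let $\Lambda$ be the piecewise linear hat function on $[x,x'']$ with $\Lambda(x')=1$. By (1.6), $\hat g''$ has constant sign almost everywhere on $(x,x'')$. Using $\lambda\le n$,

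$$\Big|\int\Lambda\hat g''\Big|\ge\frac{n^{-3}}9\,M\Big(\frac{\tau n^{-4}}6\Big)^{q-1}\ge\frac{(\tau/6)^{q-1}}9\,n^4.$$

On the other hand,

$$\int\Lambda\hat g''=\frac{\hat g(x'')-\hat g(x')}{x''-x'}-\frac{\hat g(x')-\hat g(x)}{x'-x}.$$

This is $O(n^3)$ by (a), since none of the three points is bad and $g_0$ is bounded on $[1/2,1]$. The two bounds are incompatible for large $n$. □

Since $\ell_n\to0$, the function $x\mapsto\max(\{0\}\cup\{n^{4q+4}:\ell_n\ge x\})$ is finite and nonincreasing on $(0,1]$. Any smooth majorant of it satisfies (3.1), which completes the proof of Theorem 1.1(ii).

For $\bar\lambda_n=n^{1-\varepsilon}$ with $0<\varepsilon\le1$, the pole $g_0(x)=x^{-16(q+1)/\varepsilon}$ suffices. The single model

$$Y=e^{1/X}+Z$$

serves for every $p>1$ and every such $\varepsilon$. The failure occurs on $[1/2,1]$, where this function is analytic and less than $8$. By Theorem 2.1, the $L_1$ spline is consistent in the same model under (1.2).

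### 3.2. A Singular Design

The $L_1$ spline can be defeated by leverage. A cluster of design points that is narrow enough cannot bend the fit, however many observations it holds. Two light atoms, one on each side, can then force the fit to cross the cluster almost vertically. A singular design can repeat this arrangement at infinitely many scales.

**Theorem 3.2.** Let $p=1$ and $0<\lambda_n=o(n)$. There is a distribution, with $X\in[0,1]$ and $Y$ a function of $X$, for which $D_n\ge1/2-o_p(1)$ along a subsequence.

*Proof.* The interval of level $0$ is $[0,1]$, of length $\ell_0=1$. In each interval of level $k-1$, place two closed intervals of level $k$, of length $\ell_k\le\ell_{k-1}/8$, centered at the fractions $1/4$ and $3/4$ of its length. Call the points at the fractions $1/8,3/8,5/8,7/8$ the *posts* of level $k$. Thus each of the $2^k$ intervals of level $k$ has a left post and a right post.

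The nested intervals define a Cantor set. Let $\mu_0$ be the nonatomic probability measure on it that gives mass $2^{-k}$ to each interval of level $k$. Let $\mu$ consist of $\mu_0/2$ together with an atom of mass $m_k=4^{-k-1}$ at each post of level $k\ge1$. A post of level $k$ is at distance at least $h_k=\ell_{k-1}/16$ from the rest of the support. Put $Y=0$ on the Cantor set, $Y=-A_k$ at the left posts of level $k$, and $Y=A_k$ at the right posts.

The constants are chosen in the following order. Given $\ell_{k-1}$, choose $n_k\ge4^k$, larger than its predecessor, so large that

$$\tau_0n_km_kh_k/2>4\lambda_{n_k}$$

and that, with probability at least $1-1/k$, each post of level $k$ receives at least $n_km_k/2$ of the first $n_k$ observations. Next choose $\ell_k\le\ell_{k-1}/8$ with $n_k\ell_k<2\lambda_{n_k}$. Once all the $\ell_k$ are fixed, choose $A_k>1$ so large that, with probability at least $1-1/k$, no two of the first $n_k$ design points in the Cantor set lie within $2/(A_k-1)$ of each other.

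Take $n=n_k$ and $\lambda=\lambda_{n_k}$, and work on these two events. The fit interpolates every post of level $k$. Otherwise the $u_i$ at that post would all equal $\tau$ or all equal $\tau-1$, and (1.4) with $h=h_k$ would exceed $4\lambda$ in absolute value.

Let $J$ be an interval of level $k$, with posts $z<z'$. We claim that $w$ cannot take both values $\lambda$ and $-\lambda$ on $(z,z')$. It is linear on each of the two empty gaps between $J$ and its posts. If it takes the value $\pm\lambda$ inside a gap, it is constant on that gap and takes the same value at an endpoint of $J$. But $|w'|\le n$, so the oscillation of $w$ on $J$ is at most $n\ell_k<2\lambda$. This proves the claim, and by (1.5) $\hat g$ is convex or concave on $[z,z']$.

Suppose $s<t$ are points of $J$ at which $|\hat g|\le1$. In the convex case,

$$\frac2{t-s}\ge\frac{\hat g(t)-\hat g(s)}{t-s}\ge\frac{\hat g(s)+A_k}{s-z}\ge A_k-1.$$

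In the concave case the same bound follows by using $z'$. So $t-s\le2/(A_k-1)$, and $J$ contains at most one design point of the Cantor set at which $|\hat g|\le1$. In all there are at most $2^k\le\sqrt{n_k}$ such points. The Cantor set receives a fraction $1/2+o_p(1)$ of the sample, and $Q(x)=\{0\}$ there. □

### 3.3. Extensions

Theorem 3.1 concerns the homogeneous penalty in (1.1). It makes no claim about the additive penalty $\lambda\int(g'')^2$, about a prescribed bound on $\|g''\|_p$, or about data-driven values of $\lambda$ that exceed $\bar\lambda_n$.

Two questions remain open. The first is to characterize the singular designs for which the $L_1$ spline is consistent for every conditional distribution. The second concerns total variation penalties on higher derivatives. Steps 3 and 4 in the proof of Theorem 1.2 use the fact that a concave function keeps falling once it has begun to fall, and we do not know what should replace this at higher order.
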